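# GENERIC LOCAL STOCHASTIC EQUICONTINUITY

Claude

*Autonomous unpublished manuscript*

A generic uniform law of large numbers converts pointwise laws into a uniform one whatever the dependence in the data, and so delivers consistency. This paper gives results of the same kind for limit distributions. A limit theorem is assumed for each fixed member of a space of test functions. The conclusion is the local stochastic equicontinuity needed for estimators with nonsmooth moment functions. No mixing condition, covariance inequality, or uniformity in the test function is assumed.

There are three main results. (1) For a finite-dimensional parameter and a moment function whose expected oscillation is Lipschitz, convergence in distribution for each fixed function dominated by the envelope implies local stochastic equicontinuity. (2) Under stronger oscillation conditions, boundedness in probability for each $L^p$ test function gives an explicit rate, even when the moment function contains an estimated Lipschitz function. Almost sure boundedness gives the same rate almost surely, up to logarithms. (3) For indicator moment functions, root-$n$ scaling, shrinking neighborhoods, and $2\le p<\infty$, the rate is attained along a subsequence by a stationary ergodic sequence that obeys the central limit theorem for every $L^p$ function.

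## 1. INTRODUCTION

Andrews [1,3], Pötscher and Prucha [22], and Newey [17] split the consistency proof for an extremum estimator into two parts. One part is a pointwise law of large numbers (LLN), and only this part involves the dependence in the data. The other is a condition on the criterion function and the marginal distributions. Andrews [3] organizes these "generic" results around stochastic equicontinuity (SE).

Limit distributions require SE at the scale of the central limit theorem (CLT); see Pakes and Pollard [19] and Andrews [4]. At that scale, SE has mostly been established one dependence structure at a time. Examples are Andrews and Pollard [5] for strong mixing, Doukhan, Massart, and Rio [11] for absolute regularity, Hansen [13] for mixingales, and Hagemann [12] and Phandoidaen and Richter [20] for functions of independent shocks. This paper asks how much follows from pointwise limit theory alone. It gives the following answers.

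First, for a finite-dimensional parameter, the SE that estimation requires is generic. Suppose that the expected oscillation of the moment function over a cube is at most proportional to the side of the cube. Suppose also that the centered, normalized sample mean converges in distribution for each fixed function dominated by the envelope of the moment function. Then the local SE condition of Huber [14] and Pakes and Pollard [19] holds (Theorem 1). The normalization, the limit laws, and the number of parameters are arbitrary, and the moment function may be discontinuous.

Second, rates are generic too. Under a square-sum condition on the oscillations, boundedness in probability for each $L^p$ test function gives an explicit rate for the local empirical process. A bounded law of the iterated logarithm (LIL) for each such function gives an almost sure Bahadur representation with a polynomial remainder (Theorem 2 and Corollary 2).

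Third, the results cover nonparametric first steps, and there an exact threshold appears. Let an indicator moment function depend on $k$ estimated functions of $d$ variables, where $k+d\ge2$. Let the estimation error have supremum norm at most $r_n$ and Lipschitz constant at most $L_n$, where $n^{-1/2}\le r_n\le L_n$ and $r_n\to0$. Let $2\le p<\infty$. Under a bounded density condition, a CLT for each $L^p$ function implies SE over all such errors if

$$r_n^{2/p}(\sqrt n\,r_n)^{k-1}(\sqrt n\,L_n)^d\to0. \tag{1.1}$$

If (1.1) fails, the implication is false, even for stationary ergodic data with uniform marginals (Theorem 4 and Corollary 3). For $k=d=1$ and $p=2$, the condition is $r_nL_n=o(n^{-1/2})$.

The closest earlier work is the following. Huber's [14] argument for independent data uses only brackets and Chebyshev's inequality, and Weiss [24] adapts it to mixing data. Theorem 1 borrows Huber's covering by shells. What it adds is that no variance inequality need be assumed. Dehling, Durieu, and Tusche [10] also start from a CLT on a space of test functions. They obtain a full functional CLT, but assume higher moment inequalities on that space. Andrews [2] obtains SE from second moments by series expansions, for smooth functions. Chen, Linton, and Van Keilegom [8] verify SE for nonsmooth moments with nonparametric first steps under independence. To our knowledge, the threshold (1.1) is new even when a variance inequality is assumed.

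Our pointwise assumptions concern a whole space of test functions, whereas the weak LLN's of [3] need them only for the criterion function itself. Some such enlargement is unavoidable; see Comment 2 to Theorem 4.

Section 2 treats finite-dimensional parameters. Section 3 gives the rates, the results for nonparametric first steps, and the proof of sharpness.

## 2. GENERIC LOCAL STOCHASTIC EQUICONTINUITY

### 2.1. Preliminaries

Let $\{Z_t:t\ge1\}$ be random variables (rv's) with values in a measurable space $\mathcal Z$. They may be dependent and nonidentically distributed. Let $a_n\ge1$ be constants with $a_n\to\infty$. The leading cases are $a_n=\sqrt n$ and, for large $n$, $a_n=(n/\log\log n)^{1/2}$. For vectors, $|\cdot|$ is the maximum norm.

A *test function* is a sequence $g=\{g_t:t\ge1\}$ of measurable real functions on $\mathcal Z$ with $E|g_t(Z_t)|<\infty$. Operations on test functions are termwise. Put

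$$\nu_n(g)=\frac{a_n}{n}\sum_{t=1}^n\big(g_t(Z_t)-Eg_t(Z_t)\big).$$

DEFINITION. *A test space is a Banach space $(\mathcal G,\|\cdot\|)$ of test functions, identified when they agree a.s. at every $Z_t$, such that $g\mapsto g_t(Z_t)$ is continuous into $L^1$ for each $t$.* ■

We use two test spaces in particular.

- For $2\le p\le\infty$, the space $\mathcal L^p$ has norm $\sup_t\|g_t(Z_t)\|_p$.
- For a measurable $F\ge0$ with $EF(Z_t)<\infty$ for all $t$, the space $\mathcal L_F$ consists of the functions $g$, not depending on $t$, for which $\|g\|=\inf\{b:|g|\le bF\}$ is finite.

When the moment function does not depend on $t$, neither does any test function constructed from it below. In that case $\mathcal L^p$ may be replaced throughout by its subspace of functions that do not depend on $t$. For identically distributed data, this is the ordinary $L^p$ space of the marginal distribution.

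In the following, P-WB and P-SB stand for pointwise weak and strong boundedness.

**Assumption P-WB.** $\nu_n(g)=O_p(1)$ $\forall g\in\mathcal G$.

**Assumption P-SB.** $\sup_n|\nu_n(g)|<\infty$ a.s. $\forall g\in\mathcal G$.

**Assumption P-CLT.** $\nu_n(g)$ converges in distribution $\forall g\in\mathcal L_F$.

The limit in P-CLT need not be normal. Clearly, P-CLT implies P-WB for $\mathcal L_F$. With $a_n=\sqrt n$, P-WB holds for $\mathcal L^2$ under pairwise independence. By the covariance inequality of Davydov [9], it holds for $\mathcal L^p$, $p>2$, if the strong mixing coefficients of the pairs $(Z_s,Z_t)$ satisfy $\sum_{s,t\le n}\alpha(Z_s,Z_t)^{1-2/p}=O(n)$.

We often use the following bracketing inequality. If $g^-\le g\le g^+$ and $E(g_t^+-g_t^-)(Z_t)\le b$ for all $t$, then

$$|\nu_n(g)|\le\max\{|\nu_n(g^-)|,|\nu_n(g^+)|\}+a_nb. \tag{2.1}$$

### 2.2. Uniformity in the Test Function

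The three lemmas of this subsection show that the pointwise assumptions carry some uniformity with them. They adapt classical functional analysis. Lemma 1 is a form of Banach's continuity principle, as used by Nikishin [18]. Lemma 2 is a version of Grothendieck's inequality for convergence in probability, proved by the familiar truncation method; see Maurey [16] and Pisier [21]. Lemma 3 is of Vitali–Hahn–Saks type. We prove them in the forms needed here.

LEMMA 1. *(a) P-WB ⇒ for each $\epsilon>0$ there is an $M<\infty$ such that, for all $n$ and all $g^1,g^2,\ldots\in\mathcal G$,*

$$P\Big(\sup_i|\nu_n(g^i)|>M\sum_i\|g^i\|\Big)\le\epsilon .$$

*(b) Under P-SB, the same holds with a supremum over $n$ inside the probability.*

**Proof of Lemma 1.** The sets $\{g:P(|\nu_n(g)|>M)\le\epsilon/4\ \forall n\}$, $M=1,2,\ldots$, are closed and cover $\mathcal G$. By Baire's theorem, one of them contains a closed ball of some radius $\rho>0$. Taking differences of members of this ball gives

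$$P(|\nu_n(g)|>2M\|g\|/\rho)\le\epsilon/2\quad\forall n,\ \forall g\in\mathcal G.$$

Apply this to a finite sum $g=\sum_i\varepsilon_ig^i$, where the $\varepsilon_i$ are independent fair signs, independent of the data. Since $\max(|x+y|,|x-y|)\ge|y|$, we have $|\nu_n(g)|\ge\max_i|\nu_n(g^i)|$ with probability at least $1/2$ given the data. Fubini's theorem gives (a) for finitely many functions, and monotone convergence gives the general case. For (b), repeat the argument with $\sup_n|\nu_n(g)|$ in place of $|\nu_n(g)|$. ■

For a finite family $\mathbf g=\{g^1,\ldots,g^I\}$ in $\mathcal L^p$ or $\mathcal L_F$, define

$$\sigma(\mathbf g)=\Big(\sum_i(g^i)^2\Big)^{1/2},\qquad\|\mathbf g\|=\|\sigma(\mathbf g)\|,\qquad S_n(\mathbf g)=\Big(\sum_i\nu_n(g^i)^2\Big)^{1/2}.$$

LEMMA 2. *Let $\mathcal G$ be $\mathcal L^p$ or $\mathcal L_F$. (a) P-WB ⇒ for each $\epsilon>0$ there is an $M<\infty$ such that, for all $n$, all finite families $\mathbf g_1,\mathbf g_2,\ldots$, and $\kappa\in\{1,2\}$,*

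$$P\Big(\sum_jS_n(\mathbf g_j)^\kappa>M\sum_j\|\mathbf g_j\|^\kappa\Big)\le\epsilon .$$

*(b) Under P-SB, the same holds with a supremum over $n$ inside the probability.*

**Proof of Lemma 2.** First consider one family $\mathbf g$. Let $P'$ and $E'$ refer to auxiliary random signs, with the data held fixed. For $\varepsilon\in\{-1,1\}^I$, put

$$G_\varepsilon=\sum_i\varepsilon_ig^i,\qquad B_\varepsilon=G_\varepsilon1(|G_\varepsilon|\le64\sigma(\mathbf g)).$$

Let $\mathbf g'$ be the family of the $2^I$ functions $2^{-I/2}(G_\varepsilon-B_\varepsilon)$. Because $E'G_\varepsilon^4\le3\sigma(\mathbf g)^4$, we have $\sigma(\mathbf g')\le\sigma(\mathbf g)/32$.

The Paley–Zygmund inequality gives $P'(|\nu_n(G_\varepsilon)|\ge S_n(\mathbf g)/2)\ge3/16$. Also, $E'\nu_n(G_\varepsilon-B_\varepsilon)^2=S_n(\mathbf g')^2$. Hence, by Chebyshev's inequality,

$$S_n(\mathbf g')\le S_n(\mathbf g)/16\quad\Rightarrow\quad P'\big(|\nu_n(B_\varepsilon)|\ge S_n(\mathbf g)/4\big)\ge1/8. \tag{2.2}$$

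Let $\mathbf g^{(0)}=\mathbf g$ and $\mathbf g^{(l+1)}=(\mathbf g^{(l)})'$. Let $B^{(l)}$ be the truncated random sum formed from $\mathbf g^{(l)}$. With further independent signs $\varepsilon'_l$, set

$$f=4\sum_{l\ge0}\varepsilon_l'16^lB^{(l)}.$$

Then $|f|\le512\sigma(\mathbf g)$ for every choice of signs.

Fix $n$ and the data, and suppose $S_n(\mathbf g)>0$. With $\sigma=\sigma(\mathbf g)$, Minkowski's inequality gives

$$S_n(\mathbf g^{(l)})\le32^{-l}\frac{a_n}n\sum_{t\le n}\big(\sigma_t(Z_t)+E\sigma_t(Z_t)\big).$$

So there is a first $l$ with $S_n(\mathbf g^{(l+1)})\le S_n(\mathbf g^{(l)})/16$. For this $l$, we have $16^lS_n(\mathbf g^{(l)})\ge S_n(\mathbf g)$. By (2.2) and the symmetry of $\varepsilon'_l$,

$$P'\big(|\nu_n(f)|\ge S_n(\mathbf g)\big)\ge1/16 .$$

Thus $P(S_n(\mathbf g)>x)\le16E'P(|\nu_n(f)|>x)$ for all $x\ge0$. Since $f$ does not depend on $n$, the same inequality holds with suprema over $n$. Lemma 1 now gives both parts for one family.

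For $\kappa=2$, merge finitely many families into one. Its squared norm is at most $\sum_j\|\mathbf g_j\|^2$. In $\mathcal L^p$ this is the triangle inequality in $L^{p/2}$, and in $\mathcal L_F$ it is immediate. For $\kappa=1$, discard the families of norm zero, apply the case $\kappa=2$ to $\|\mathbf g_j\|^{-1/2}\mathbf g_j$, and use the Cauchy–Schwarz inequality. Monotone convergence extends both cases to countably many families. ■

LEMMA 3. *Suppose P-CLT holds. If $\{g^n:n\ge1\}$ is bounded in $\mathcal L_F$ and $E|g^n(Z_t)|\to0$ for each $t$, then $\nu_n(g^n)\xrightarrow{p}0$.*

**Comment.** In particular, $\nu_n(F1_{A_n})\xrightarrow{p}0$ whenever $A_n\downarrow\emptyset$. This resembles condition TSE-1(b) of Andrews [3]. That condition is an assumption on the marginal distributions, whereas the present property follows from pointwise convergence.

**Proof of Lemma 3.** Write $\|Y\|_0=E\min(1,|Y|)$, which is subadditive. We may assume $|g^n|\le F$. Suppose $\|\nu_n(g^n)\|_0>5\epsilon$ for infinitely many $n$.

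First we pass to functions with disjoint supports. By Lemma 1, there is a $\delta>0$ such that $\|\nu_n(g)\|_0\le\epsilon$ for all $n$ whenever $|g|\le\delta F$. Let $A_n=\{|g^n|>\delta F\}$, and define finite measures

$$\pi_n(A)=\frac{2a_n}n\sum_{t\le n}EF(Z_t)1(Z_t\in A).$$

If $|g|\le F1_A$, then $E|\nu_n(g)|\le\pi_n(A)$. For fixed $N$, we have $\pi_N(A_n)\to0$, because $F1_{A_n}\le|g^n|/\delta$. Among the indices with $\|\nu_n(g^n)\|_0>5\epsilon$, choose $n_1<n_2<\cdots$ such that $\pi_{n_i}(A_{n_j})\le2^{-j}\epsilon$ for $i<j$. Let $f^j$ equal $g^{n_j}$ on $A_{n_j}\setminus\bigcup_{i>j}A_{n_i}$ and zero elsewhere. The $f^j$ have disjoint supports, and

$$\|\nu_{n_j}(f^j)\|_0>3\epsilon,\qquad\lim_{j\to\infty}\|\nu_n(f^j)\|_0=0\quad\forall n. \tag{2.3}$$

Next, $c_j=\lim_n\|\nu_n(f^j)\|_0$ exists by P-CLT. We claim that $c_j\to0$. Every finite subfamily of $\{f^j\}$ has norm at most one. Given $\tau>0$, Lemma 2 and the Cauchy–Schwarz inequality therefore give an $M$ such that the average of any $I$ of the $c_j$ is at most $\tau+MI^{-1/2}$. So only finitely many $c_j$ exceed $2\tau$, which proves the claim.

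Set $N_0=0$. Using the claim and (2.3), choose $j_i$ and then $N_i$ inductively so that $N_{i-1}<n_{j_i}<N_i$ and

$$\|\nu_n(f^{j_i})\|_0\le2^{-i}\epsilon\quad\text{for all }n\le N_{i-1}\text{ and all }n\ge N_i .$$

Let $g=\sum_if^{j_i}$. Then $|g|\le F$, and $\nu_n(g)=\sum_i\nu_n(f^{j_i})$ in $L^1$. Hence $\|\nu_n(g)\|_0\le\epsilon$ at $n=N_i$, while $\|\nu_n(g)\|_0\ge2\epsilon$ at $n=n_{j_i}$. So $\nu_n(g)$ does not converge in distribution, contrary to P-CLT. ■

### 2.3. Finite-Dimensional Parameters

Let $\Theta_r=[-r,r]^k$ and $\Theta=\Theta_1$. The true parameter is normalized to be $0$. Let $q_t(z,\theta)$ be jointly measurable real functions with $E|q_t(Z_t,\theta)|<\infty$, and write $q(\theta)=\{q_t(\cdot,\theta):t\ge1\}$.

A *cube* is a closed cube $C\subset\Theta$ with sides parallel to the axes, and $|C|$ is its side length. Define

$$q_t^+(z,C)=\sup_{\theta\in C}q_t(z,\theta)-q_t(z,0),\qquad q_t^-(z,C)=\inf_{\theta\in C}q_t(z,\theta)-q_t(z,0),$$

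and let $\operatorname{osc}_t(z,C)=q_t^+(z,C)-q_t^-(z,C)$. We take these functions to be finite and measurable. Statements about other suprema are understood in outer probability. Note that $|q^\pm(C)|\le\operatorname{osc}(\Theta_r)$ when $C\subset\Theta_r$.

Below, FML stands for first moment Lipschitz, NC for norm continuity, ENV for envelope, and LSE for local stochastic equicontinuity.

**Assumption FML.** $E\operatorname{osc}_t(Z_t,C)\le K|C|$ for all $t$ and all cubes $C$, for some $K<\infty$.

**Assumption NC.** $q^\pm(C)\in\mathcal G$ for all cubes $C$. The function $\Delta(r)=\sup_{C\subset\Theta_r}\max_\pm\|q^\pm(C)\|$ satisfies $\Delta(1)<\infty$ and $\Delta(r)\to0$ as $r\to0$.

**Assumption ENV.** $q_t=q$ does not depend on $t$, and $\sup_{\theta\in\Theta}|q(z,\theta)|\le F(z)$.

**Property LSE.** $\displaystyle\sup_{\theta\in\Theta}\frac{|\nu_n(q(\theta)-q(0))|}{1+a_n|\theta|}\xrightarrow{p}0.$

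THEOREM 1. *(a) P-WB, FML, & NC ⇒ LSE. (b) P-CLT, FML, & ENV ⇒ LSE.*

**Comments.** 1. FML is Huber's [14] first moment condition. It is also a Lipschitz form of the first moment continuity condition of Andrews [1]. Like ENV, it involves only the moment function and the marginal distributions.

2. For $\mathcal G=\mathcal L^p$ with $p<\infty$, NC follows from FML and uniform integrability of $\{\operatorname{osc}_t(Z_t,\Theta)^p:t\ge1\}$. Part (a) allows any test space. This matters when a CLT is known only for functions with some regularity, such as near epoch dependence.

**Proof of Theorem 1.** Fix an integer $J\ge1$. For $l\ge0$, let $r_{nl}=\min(1,2^l/a_n)$, and divide $\Theta_{r_{nl}}$ into $J^k$ equal cubes. Let $Y_{nl}$ be the largest of the $2J^k$ numbers $|\nu_n(q^\pm(C))|$ for these cubes.

Given $\theta$, take the smallest $l$ with $|\theta|\le r_{nl}$. Then $1+a_n|\theta|\ge2^{l-1}$ and $a_nr_{nl}\le2^l$. By (2.1) and FML,

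$$\sup_{\theta\in\Theta}\frac{|\nu_n(q(\theta)-q(0))|}{1+a_n|\theta|}\le\frac{4K}J+2\sup_{l\ge0}2^{-l}Y_{nl}. \tag{2.4}$$

Since $J$ is arbitrary, it suffices to show that the last supremum tends to zero in probability.

For (a), Lemma 1 shows that it is $O_p(2J^k\sum_l2^{-l}\Delta(r_{nl}))$. The sum tends to zero by dominated convergence.

For (b), each $q^\pm(C)$ has norm at most 2 in $\mathcal L_F$. By Lemma 1, the supremum over $l>l_0$ is small in probability, uniformly in $n$, when $l_0$ is large. For fixed $l$, the brackets satisfy $E|q^\pm(Z_t,C)|\le2Kr_{nl}\to0$. So $Y_{nl}\xrightarrow{p}0$ by Lemma 3. ■

Now let $q_t$ be vector valued, and put $\bar q_n(\theta)=n^{-1}\sum_{t\le n}q_t(Z_t,\theta)$. Let $|\cdot|_2$ be the Euclidean norm. The next assumption collects the usual conditions for a generalized method of moments estimator $\hat\theta_n\in\Theta$.

**Assumption GMM**

(a) $E\bar q_n(0)=0$. For some $\Gamma$ of full column rank, $\lim_{\delta\to0}\limsup_n\sup_{0<|\theta|\le\delta}|E\bar q_n(\theta)-\Gamma\theta|/|\theta|=0$.

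(b) $\hat\theta_n\xrightarrow{p}0$ and $|\bar q_n(\hat\theta_n)|_2\le\inf_{\theta\in\Theta}|\bar q_n(\theta)|_2+o_p(1/a_n)$.

COROLLARY 1. *Suppose GMM holds. Suppose also that each component of $q$ satisfies the conditions of Theorem 1(b), or those of Theorem 1(a) with $q(0)\in\mathcal G$. Then*

$$a_n\hat\theta_n=-(\Gamma'\Gamma)^{-1}\Gamma'\nu_n(q(0))+o_p(1).$$

*In particular, $a_n\hat\theta_n$ is asymptotically normal whenever $\nu_n(q(0))$ is.*

**Proof of Corollary 1.** The argument is that of Pakes and Pollard [19]. Put $\xi_n=\nu_n(q(0))=O_p(1)$. By LSE and GMM(a), every random sequence $\theta_n\xrightarrow{p}0$ satisfies

$$a_n\bar q_n(\theta_n)=\xi_n+a_n\Gamma\theta_n+o_p(1+a_n|\theta_n|).$$

Comparing $\hat\theta_n$ with $0$ gives $a_n\hat\theta_n=O_p(1)$. Comparing it with $\theta_n^*=-(\Gamma'\Gamma)^{-1}\Gamma'\xi_n/a_n$ then gives

$$|a_n\Gamma(\hat\theta_n-\theta_n^*)|_2^2=|\xi_n+a_n\Gamma\hat\theta_n|_2^2-|\xi_n+a_n\Gamma\theta_n^*|_2^2\le o_p(1).\qquad\blacksquare$$

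## 3. GENERIC RATES AND NONPARAMETRIC FIRST STEPS

### 3.1. Preliminaries

In this section $\mathcal G=\mathcal L^p$, and $c$ denotes a positive constant that may change from line to line. Let $x=x(z)\in[0,1]^d$ be measurable, and put $X_t=x(Z_t)$. The argument $\theta$ is now replaced by $h(x)$, where $h$ is the error in a first-step estimator.

For $1/a_n\le r\le1$ and $L\ge r$, let $H(r,L)$ be the set of functions $h:[0,1]^d\to\Theta_r$ with $|h(x)-h(x')|\le L|x-x'|$. Write $q(h)=\{q_t(\cdot,h(x(\cdot))):t\ge1\}$, and define

$$D_n(r,L)=\sup_{h\in H(r,L)}|\nu_n(q(h)-q(0))| .$$

The parametric case is $d=0$. There we take $H(r,L)=\Theta_r$ and $L=r$.

For $j\ge0$, let $\mathcal C_j(r)$ be the set of cubes in $\Theta_r$ that have side $2^{1-j}r$ and vertices in the grid $2^{-j}r\mathbb Z^k$. These cubes overlap, and $\mathcal C_0(r)=\{\Theta_r\}$. We use a conditional form of FML and a square-sum (SQ) condition.

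**Assumption CFML.** $E(\operatorname{osc}_t(Z_t,C)\mid X_t)\le K|C|$ a.s. for all $t$ and all cubes $C$.

**Assumption SQ.** For some $\gamma\in[0,1]$, and for all $t\ge1$, $j\ge0$, and $0<r\le1$,

$$\Big\|\Big(\sum_{C\in\mathcal C_j(r)}\operatorname{osc}_t(Z_t,C)^2\Big)^{1/2}\Big\|_p\le Kr^\gamma2^{j(k-1)/2}.$$

There are two simple sufficient conditions for SQ. First, suppose $p=2$ and $E\operatorname{osc}_t(Z_t,C)^2\le c|C|$. Then SQ holds with $\gamma=1/2$, since $\mathcal C_j(r)$ has at most $2^{(j+1)k}$ members. This covers all uniformly bounded moment functions that satisfy FML.

Second, suppose that for each $t$ and $z$, the function $q_t(z,\cdot)$ is nondecreasing in every coordinate after a reflection of some coordinates. Arrange $\mathcal C_j(r)$ in diagonal chains, in which the upper corner of one cube is the lower corner of the next. There are at most $k2^k2^{j(k-1)}$ chains. Along each, the oscillations sum to at most $\operatorname{osc}_t(z,\Theta_r)$. So SQ holds if $\|\operatorname{osc}_t(Z_t,\Theta_r)\|_p\le cr^\gamma$.

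For example, quantile and instrumental quantile moments involve

$$q(z,\theta)=b\,1(u\le v'\theta),\qquad z=(u,b,v,x). \tag{3.1}$$

Suppose that $b$ and $v$ are bounded, and that $U_t$ has a bounded conditional density given the other components of $Z_t$, all uniformly in $t$. Then CFML holds, and SQ holds with $\gamma=1/p$. The distributions of the $X_t$ are unrestricted, and the $X_t$ may be fixed regressors.

### 3.2. Upper Bounds

Define

$$\Lambda_n=r^{2\gamma}(a_nr)^{k-1}(a_nL)^d,\qquad\eta_n=\min\{r,\ \Lambda_n^{1/(k+d+1)}/a_n\},$$

$$R_n(r,L)=\begin{cases}a_n\eta_n&\text{if }k+d\ge2,\\ a_n\eta_n\log(2r/\eta_n)&\text{if }k+d=1.\end{cases}$$

THEOREM 2. *(a) P-WB, CFML, & SQ ⇒ $D_n(r_n,L_n)=O_p(R_n(r_n,L_n))$ for all constants with $1/a_n\le r_n\le1$ and $L_n\ge r_n$.*

*(b) P-SB, CFML, & SQ ⇒ there is an a.s. finite rv $W$ such that, a.s.,*

$$D_n(r,L)\le W\,R_n(r,L)\log^3(2a_n)\quad\forall n,\ \forall r\in[1/a_n,1],\ \forall L\ge r .$$

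**Comments.** 1. For $k+d\ge2$, we have $R_n\to0$ if and only if $\Lambda_n\to0$. For (3.1) and $a_n=\sqrt n$, this is condition (1.1).

2. When $d\ge1$, the class $H(r,L)$ requires exponentially many brackets, and P-WB supplies no tail bound with which to handle them. The proof instead chooses a bracket separately on each cell of a partition of $[0,1]^d$. It then controls all cells and all choices by one square function. For $k+d=1$, this reduces to Rademacher–Menshov chaining; see Kashin and Saakyan [15].

**Proof of Theorem 2.** Put $m=k+d-1$. Enlarging $r$ and $L$ by factors of at most 4 changes $R_n$ by a bounded factor. So we may assume that $r=2^{-i}$ and $N=L/r=2^l$ for integers $i,l\ge0$. Let $J\ge0$ be the largest integer with $2^{-J}r\ge\eta_n$.

Let $\mathcal Q_j$, $j\ge0$, be the nested dyadic partitions of $[0,1]^d$ into $(2^jN)^d$ cells. Call $C'\in\mathcal C_j(r)$ a *child* of $C\in\mathcal C_{j-1}(r)$ if $C'\subset C$. Each cube has $3^k$ children.

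Fix $h\in H(r,L)$. On a cell $Q\in\mathcal Q_j$, each coordinate of $h$ varies by at most $2^{-j}r$. Hence we can choose, inductively in $j$, cubes $C_j(Q)\in\mathcal C_j(r)$ that contain $h(Q)$, each a child of the cube chosen for the parent cell. Put

$$f_j^\pm=\sum_{Q\in\mathcal Q_j}1(x\in Q)\,q^\pm(C_j(Q)).$$

Then $f_J^-\le q(h)-q(0)\le f_J^+$. By CFML, the expected width of this bracket is at most $2^{1-J}rK\le4K\eta_n$ for every $t$.

We now define families that do not depend on $h$. Let $\mathbf g_0=\{q^+(\Theta_r),q^-(\Theta_r)\}=\{f_0^+,f_0^-\}$. For $j\ge1$, let $\mathbf g_j$ consist of the functions

$$(2^jN)^{d/2}\,1(x\in Q)\big(q^\pm(C')-q^\pm(C)\big),$$

indexed by the sign, by $Q\in\mathcal Q_j$, by $C\in\mathcal C_{j-1}(r)$, and by the children $C'$ of $C$. The difference $f_j^\pm-f_{j-1}^\pm$ is $(2^jN)^{-d/2}$ times a sum of $(2^jN)^d$ members of $\mathbf g_j$ with distinct indices. By the Cauchy–Schwarz inequality, $|\nu_n(f_j^\pm-f_{j-1}^\pm)|\le S_n(\mathbf g_j)$. With (2.1), this gives

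$$D_n(r,L)\le4Ka_n\eta_n+\sum_{j=0}^JS_n(\mathbf g_j). \tag{3.2}$$

The cells are disjoint, and $|q^\pm(C')-q^\pm(C)|\le\operatorname{osc}(C)$. So SQ gives

$$\|\mathbf g_0\|\le cr^\gamma,\qquad\|\mathbf g_j\|\le cr^\gamma N^{d/2}2^{jm/2}.$$

If $\eta_n=r$, then $J=0$ and $r^\gamma\le1\le a_n\eta_n$. If $\eta_n<r$, then

$$r^\gamma N^{d/2}2^{Jm/2}\le r^\gamma N^{d/2}(r/\eta_n)^{m/2}=\Lambda_n^{1/2}(a_n\eta_n)^{-m/2}=a_n\eta_n .$$

The bounds on $\|\mathbf g_j\|$ grow geometrically when $m\ge1$. When $m=0$ they are equal, and there are $J+1\le\log_2(2r/\eta_n)$ of them. In all cases,

$$\sum_{j=0}^J\|\mathbf g_j\|\le cR_n(r,L). \tag{3.3}$$

Part (a) follows from (3.2), (3.3), and Lemma 2(a) with $\kappa=1$.

For (b), note that $\mathbf g_j$ depends only on $(i,l,j)$. For $j=0$ it does not depend on $l$, and we assign it the index $l=0$. Rescale each family of nonzero norm to have norm $[(1+i)(1+l)(1+j)]^{-1}$. These norms are square summable. Lemma 2(b) with $\kappa=2$ gives an a.s. finite $W'$ such that

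$$S_n(\mathbf g_j)\le W'(1+i)(1+l)(1+j)\|\mathbf g_j\|\quad\forall n,i,l,j.$$

It remains to bound the indices that occur in (3.2). We have $2^i\le a_n$. Since $\Lambda_n\ge r^{2\gamma}\ge a_n^{-2}$, we have $2^J\le r/\eta_n\le a_n^2$. If $J\ge1$, then $\Lambda_n<(a_nr)^{m+2}$, which gives $N^d\le a_n^2$. If $d=0$, then $l=0$. So all the indices are at most $c\log(2a_n)$, and (b) follows from (3.2) and (3.3). ■

COROLLARY 2. *Let $d=0$ and suppose P-SB holds. Let $q$ have $k$ components, each of which satisfies FML, SQ with $\gamma>0$, and $q(0)\in\mathcal L^p$. Suppose $|E\bar q_n(\theta)-\Gamma\theta|\le K|\theta|^2$ for all $n$ and $\theta$, where $\Gamma$ is nonsingular. Put $\delta_n=a_n^{-2\gamma/(k+1)}\log^4(2a_n)$. If $\hat\theta_n\to0$ and $\bar q_n(\hat\theta_n)=O(\delta_n/a_n)$ a.s., then*

$$\hat\theta_n=-\Gamma^{-1}\bar q_n(0)+O(\delta_n/a_n)\quad\text{a.s.}$$

**Comment.** Take $k=1$, the moment function (3.1), and $a_n=(n/\log\log n)^{1/2}$. If a bounded LIL holds for each $L^2$ function, the remainder is $n^{-3/4}$ up to logarithms. This is the order found by Bahadur [6] under independence.

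For stationary strong mixing data with $\alpha(j)=O(j^{-\lambda})$ and $\lambda>1$, the LIL of Rio [23] holds for each $g\in L^p$ with $p>2\lambda/(\lambda-1)$. The remainder is then $O(n^{-3/4+1/(4\lambda)+\epsilon})$ for every $\epsilon>0$. Wendler [25] obtains this exponent for sample quantiles, with logarithms in place of $n^\epsilon$, when $\lambda\ge3$.

**Proof of Corollary 2.** Apply Theorem 2(b) with $r=\max(|\theta|,1/a_n)$. Since $\gamma\le1$, we have $\Lambda_n\le a_n^{-2\gamma}(a_nr)^{k+1}$. Hence, a.s.,

$$|\nu_n(q(\theta)-q(0))|\le cW\delta_n(1+a_n|\theta|)\quad\forall n,\ \forall\theta\in\Theta.$$

It follows that

$$\nu_n(q(0))+a_n\Gamma\hat\theta_n=O\big(\delta_n(1+a_n|\hat\theta_n|)+a_n|\hat\theta_n|^2\big)\quad\text{a.s.}$$

By P-SB, $\nu_n(q(0))$ is a.s. bounded. Therefore $a_n\hat\theta_n=O(1)$ a.s. The right-hand side is then $O(\delta_n+1/a_n)=O(\delta_n)$. ■

A two-step estimator also has a finite-dimensional parameter $\beta\in[-1,1]^{k_0}$, with moment function $q_t(z,\beta,h(x))$. The next result shows that $k_0$ does not enter the threshold. TS stands for two-step.

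**Assumption TS**

(a) For every Lipschitz $h:[0,1]^d\to\Theta$, the function $q_t(z,\beta,h(x))$ satisfies FML in $\beta$, with a common $K$. For $h=0$, it satisfies NC in $\beta$.

(b) For every cube $C\subset[-1,1]^{k_0}$, the functions $\sup_{\beta\in C}q_t(z,\beta,\theta)$ and $\inf_{\beta\in C}q_t(z,\beta,\theta)$ satisfy CFML and SQ in $\theta$, with common $K$ and $\gamma$.

For example, TS holds for $b\,1(u\le\tilde v'\beta+v'\theta)$ when $p<\infty$, $\tilde v$ is bounded, and the conditions given for (3.1) hold. Indeed, the functions in (b) again have the form (3.1), with $u$ shifted by a function of $(b,\tilde v)$.

THEOREM 3. *P-WB, TS, & $R_n(r_n,L_n)\to0$ ⇒*

$$\sup_{\beta}\ \sup_{h\in H(r_n,L_n)}\frac{|\nu_n(q(\beta,h)-q(0,0))|}{1+a_n|\beta|}\xrightarrow{p}0 .$$

**Proof of Theorem 3.** For each $h$, the argument for (2.4) applies in $\beta$. The brackets are $\sup_{\beta\in C}q(\beta,h)-q(0,0)$ and the corresponding infima. Each is the sum of the bracket for $h=0$ and an increment to which (3.2) and (3.3) apply, by TS(b).

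Thus, uniformly in $h$, the variable $Y_{nl}$ exceeds its value for $h=0$ by at most $cR_n$ plus a sum of terms $S_n(\mathbf g)$. The families $\mathbf g$ in this sum do not depend on $h$, and their norms add up to at most $cJ^{k_0}R_n$, where $J$ is as in (2.4). Multiply by $2^{-l}$ and sum over $l$. By Lemma 2(a), the total excess is $O_p(R_n)=o_p(1)$. The terms for $h=0$ are handled as in Theorem 1(a). ■

### 3.3. Sharpness

Let $\mathcal Z=[0,1]^{k+d}$, with Lebesgue measure $\mu$. Write $z=(u,v,x)$, where $u\in[0,1]$, $v\in[0,1]^{k-1}$, and $x\in[0,1]^d$. Let

$$q(z,\theta)=1(u\le\theta_1+v_1\theta_2+\cdots+v_{k-1}\theta_k). \tag{3.4}$$

If each $Z_t$ has distribution $\mu$, then CFML and SQ hold with $\gamma=1/p$. Throughout this subsection,

$$a_n=\sqrt n,\qquad\gamma=1/p,\qquad n^{-1/2}\le r_n\le\min(1,L_n),\qquad r_n\to0 .$$

We abbreviate $D_n(r_n,L_n)$ and $R_n(r_n,L_n)$ to $D_n$ and $R_n$.

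THEOREM 4. *Let $2\le p\le\infty$ and let $q$ be as in (3.4). Every infinite set of sample sizes contains a subsequence $\{n_j\}$ for which there is a strictly stationary ergodic sequence $\{Z_t\}$, with marginal distribution $\mu$, that has the following properties.*

*(a) $\sup_nE\nu_n(g)^2\le c\|g\|_p^2$ for all $g\in L^p(\mu)$.*

*(b) If $g\in L^p(\mu)$ and $\|g1(u\le\delta)\|_p\to0$ as $\delta\to0$, then $\nu_n(g)$ converges in distribution to a centered normal law with variance at most $\operatorname{Var}g(Z_1)$. For $p<\infty$, this covers every $g\in L^p(\mu)$.*

*(c) $\liminf_jP(D_{n_j}\ge R_{n_j}/c)\ge1/4$.*

COROLLARY 3. *Let $2\le p<\infty$ and $k+d\ge2$, and let $q$ be as in (3.4). Condition (1.1) is necessary and sufficient for $D_n\xrightarrow{p}0$ to hold for every stationary ergodic sequence that has marginal distribution $\mu$ and obeys the CLT for each $g\in L^p(\mu)$.*

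**Proof of Corollary 3.** Sufficiency follows from Theorem 2(a). For necessity, apply Theorem 4 to an infinite set of sample sizes on which $\Lambda_n$, and hence $R_n$, is bounded away from zero. ■

**Comments.** 1. Let $d\ge1$. Apart from logarithms, the usual rates for estimating a function of smoothness $s>1$ are $r_n=n^{-s/(2s+d)}$ and $L_n=n^{-(s-1)/(2s+d)}$. For these rates, (1.1) is equivalent to

$$s>p\,d\,(k+d+1)/4 .$$

Logarithmic factors do not affect the sufficiency of this inequality. For these rates, the functions $h$ used in the proof below lie in a fixed Hölder ball of order $s$, so restricting the first step to such a ball does not lower the threshold. For independent identically distributed data, $s>d$ is enough on a Hölder ball [8]. The gap measures what independence provides beyond the pointwise CLT.

2. Take $p=\infty$, $k=1$, $d=0$, and $r_n=n^{-1/2}$. Then $R_n=\log2$, so LSE fails by (c). Yet $\nu_n(g)=O_p(1)$ for every bounded $g$. Moreover, all finite-dimensional distributions of $\nu_n(q(\cdot))$ are asymptotically normal, by (b) applied to linear combinations of the functions $q(\theta)-1(\theta>0)$. Thus, in Theorem 1(b), P-CLT cannot be replaced by P-WB, by a CLT for the moment functions alone, or by the two together.

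The proof of Theorem 4 perturbs the density in thin layers along randomly placed surfaces. A fixed test function rarely lines up with these layers, but members of $H(r_n,L_n)$ can follow them. The next lemma constructs one perturbation. Its variance bound comes from the Plancherel identity for the Radon transform. For $k+d=1$, it is a continuous version of the Hilbert matrix example in the theory of orthogonal series [15].

LEMMA 4. *Put $m=k+d-1$. There is a $c_0>0$ such that the following holds for each $n$, with $\rho=c_0r_n$ and $\mathcal S=\{z:\rho\le u\le(m+4)\rho\}$. There are random functions $\varphi$ on $\mathcal Z$ and $h^0,h^1\in H(r_n,L_n)$ such that:*

*(a) $|\varphi|\le1_{\mathcal S}$, $\int\varphi\,d\mu=0$, and $E\varphi(z)=0$ for all $z$.*

*(b) $E(\int\varphi g\,d\mu)^2\le c\|g1_{\mathcal S}\|_p^2/n$ for all $g\in L^p(\mu)$.*

*(c) The function $f=q(h^1)-q(h^0)$ vanishes outside $\mathcal S$ and satisfies $\sqrt n\int\varphi f\,d\mu\ge R_n/c$. Also, $\int f^2d\mu=o(R_n^2)$, uniformly over realizations.*

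**Proof of Lemma 4.** Write $r=r_n$ and $L=L_n$. Let $N=\lfloor L/r\rfloor$ and $\eta=c_0\eta_n/(m+2)$. We take $c_0\le1/(m+4)$, and reduce it further below.

Define a profile $\psi$ and numbers $s_0<s_1$ by

$$\psi=2^{-m}\sum_{i=0}^m(-1)^i\binom mi1_{(i,i+1]},\qquad(s_0,s_1)=(0,1),\qquad\text{if }m\ge1,$$

$$\psi(s)=s^{-1}1(1<|s|\le\rho/\eta),\qquad(s_0,s_1)=(1,\rho/\eta),\qquad\text{if }m=0 .$$

In both cases $|\psi|\le1$, $\int\psi=0$, and $\psi(s)=0$ for $|s|>\rho/\eta$. By the definition of $R_n$,

$$\sqrt n\,\eta\int_{s_0}^{s_1}\psi\ge R_n/c. \tag{3.5}$$

The Fourier transform $\hat\psi(\xi)=\int\psi(s)e^{-2\pi i\xi s}ds$ satisfies

$$|\hat\psi(\xi)|^2\le c|\xi|^m. \tag{3.6}$$

For $m\ge1$, this follows from $|\hat\psi(\xi)|^2\le|\sin\pi\xi|^{2m}\le|\pi\xi|^m$. For $m=0$, it follows from the boundedness of the sine integral.

Divide $[0,1]^d$ into $N^d$ equal cells $Q$. For $x\in Q$, let $y\in[0,1]^d$ be the position of $x$ after $Q$ is rescaled to the unit cube, and put $w=(v,y)\in[0,1]^m$. For each cell, draw a fair sign $\varepsilon_Q$, a number $\tau_Q$ uniform on $[0,\rho]$, and a vector $\lambda_Q$ uniform on $[0,\rho]^m$, all independently. For $x\in Q$, set

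$$\varphi(z)=\varepsilon_Q\,1\big(y\in[\tfrac14,\tfrac34]^d\big)\,\psi\Big(\frac{u-2\rho-\tau_Q-\lambda_Q'w}{\eta}\Big).$$

If $d=0$, there is one cell and the indicator equals one. Part (a) is immediate.

For (b), let $g_Q(u,w)$ be the restriction of $g1_{\mathcal S}1(y\in[\frac14,\frac34]^d)$ to $\{x\in Q\}$, written in the coordinates $(u,w)$ and extended by zero to $\mathbb R^{1+m}$. Define

$$T_Q(\tau,\lambda)=\iint\psi\Big(\frac{u-2\rho-\tau-\lambda'w}\eta\Big)g_Q(u,w)\,du\,dw .$$

Then $\int\varphi g\,d\mu=N^{-d}\sum_Q\varepsilon_QT_Q(\tau_Q,\lambda_Q)$. The function $s\mapsto\int g_Q(s+\lambda'w,w)\,dw$ has Fourier transform $\hat g_Q(\xi,-\xi\lambda)$. Apply Plancherel's theorem in $\tau$, substitute $\zeta=-\xi\lambda$, and use (3.6). This gives

$$\int_{\mathbb R^m}\!\int_{\mathbb R}T_Q^2\,d\tau\,d\lambda=\iint\eta^2|\hat\psi(\eta\xi)|^2|\xi|^{-m}|\hat g_Q(\xi,\zeta)|^2\,d\xi\,d\zeta\le c\eta^{m+2}\|g_Q\|_2^2 .$$

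We have $\sum_Q\|g_Q\|_2^2\le N^d\|g1_{\mathcal S}\|_2^2$, and the signs eliminate the cross terms. Hence

$$E\Big(\int\varphi g\,d\mu\Big)^2\le cN^{-d}\rho^{-m-1}\eta^{m+2}\|g1_{\mathcal S}\|_2^2 .$$

Now use the three inequalities

$$N\ge\frac L{2r},\qquad\eta_n^{m+2}\le\frac{r^{2/p+k-1}L^d}{n},\qquad\|g1_{\mathcal S}\|_2^2\le r^{1-2/p}\|g1_{\mathcal S}\|_p^2 .$$

The second comes from the definition of $\eta_n$, and the third is Hölder's inequality. The powers of $r$ and $L$ cancel, and (b) follows.

For (c), fix a smooth function $\chi:[0,1]^d\to[0,1]$ that equals one on $[\frac14,\frac34]^d$ and vanishes near the boundary. If $d=0$, take $\chi=1$. Let $(s_Q^0,s_Q^1)$ be $(s_0,s_1)$ if $\varepsilon_Q=1$ and $(s_1,s_0)$ otherwise. For $i=0,1$ and $x\in Q$, define $h^i(x)$ by requiring that, identically in $v$,

$$h_1^i(x)+v_1h_2^i(x)+\cdots+v_{k-1}h_k^i(x)=2\rho+\chi(y)\big(\tau_Q+\lambda_Q'w+\eta s_Q^i\big).$$

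The functions $h^i$ are smooth and are bounded by $(m+4)\rho$. Their derivatives of order $j$ are $O(\rho N^j)$. So $h^i\in H(r,L)$ if $c_0$ is small enough, depending only on $k$ and $d$.

The right-hand side of the last display lies in $[2\rho,(m+4)\rho]$, so $f$ vanishes outside $\mathcal S$. Integration over $u$ gives

$$\int\varphi f\,d\mu=2^{-d}\eta\int_{s_0}^{s_1}\psi,\qquad\int f^2d\mu\le\eta(s_1-s_0).$$

The lower bound in (c) follows from (3.5). It remains to show that $\eta(s_1-s_0)=o(R_n^2)$.

If $m\ge1$, this quantity is at most $R_n/\sqrt n$. Also $R_n\ge r^{2\gamma/(m+2)}\ge n^{-1/6}$, and the result follows. If $m=0$, the quantity is at most $r$, and $R_n^2=r^{2/p}\log^2(2\sqrt n\,r^{1-1/p})$. Then $r/R_n^2\to0$, because $r\to0$ when $p>2$ and because $\sqrt{nr}\ge n^{1/4}$ when $p=2$. ■

**Proof of Theorem 4.** Choose $\{n_j\}$ in the given set so that $n_{j+1}\ge4n_j$ and the corresponding sets $\mathcal S_j$ of Lemma 4 are disjoint. This is possible because $r_n\to0$.

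Independently for each $j$, cut the integers into cycles by a stationary renewal process. The cycle lengths are $4n_j$ and $4n_j+1$, with equal probabilities. Attach to each cycle an independent copy of $(\varphi,h^0,h^1)$ from Lemma 4 with $n=n_j$. Let $\varphi_{jt}$ equal $\varphi$ on the first $2n_j$ dates of the cycle, $-\varphi$ on the next $2n_j$ dates, and zero on the remaining date, if there is one.

Put $\Phi_t=\sum_j\varphi_{jt}$. Since the $\mathcal S_j$ are disjoint, $1+\Phi_t$ is a probability density bounded by 2. Let $\mathcal H$ be the $\sigma$-field generated by all the cycles and their attached functions. Given $\mathcal H$, generate the $Z_t$ independently with densities $1+\Phi_t$, using an auxiliary sequence of independent uniform rv's. Because $E\Phi_t(z)=0$, each $Z_t$ has distribution $\mu$.

For each $j$, the cycle process is stationary, regenerative, and aperiodic. It is therefore mixing in the ergodic-theoretic sense. A countable product of independent mixing processes is mixing. So the whole system, and in particular $\{Z_t\}$, is stationary and ergodic.

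For $g\in L^p(\mu)$, write $\nu_n(g)=M_n+A_n$, where

$$M_n=\frac1{\sqrt n}\sum_{t=1}^n\Big(g(Z_t)-\int g(1+\Phi_t)\,d\mu\Big),\qquad A_n=\frac1{\sqrt n}\sum_j\sum_{t=1}^n\int g\varphi_{jt}\,d\mu .$$

The summands of $M_n$ are stationary ergodic martingale differences with variance at most $\operatorname{Var}g(Z_1)$. Such a sequence obeys the CLT, with limit variance equal to the variance of one summand [7, Theorem 23.1].

In $A_n$, complete cycles contribute zero. For each $j$, at most two cycles are incomplete. Each contributes at most $\min(n,2n_j)|\int g\varphi\,d\mu|$ to the inner sum, and its $\varphi$ is independent of the renewal process. By Lemma 4(b) and Minkowski's inequality,

$$(EA_n^2)^{1/2}\le c\sum_j\min\big\{(n/n_j)^{1/2},(n_j/n)^{1/2}\big\}\,\|g1_{\mathcal S_j}\|_p .$$

The coefficients in this sum add up to at most 4, which proves (a). Each coefficient tends to zero as $n\to\infty$. So $A_n\to0$ in $L^2$ whenever $\|g1_{\mathcal S_j}\|_p\to0$, which proves (b).

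For (c), let $n=n_j$. The dates $1,\ldots,n$ all lie among the first $2n$ dates of one cycle of level $j$ with probability $(n+1)/(4n+\frac12)>1/4$. On this event, let $\varphi$ and $f=q(h^1)-q(h^0)$ be the functions attached to that cycle, and put

$$Y=n^{-1/2}\sum_{t\le n}\Big(f(Z_t)-\int f\,d\mu\Big).$$

Then $|Y|\le2D_n$. Since $f$ vanishes outside $\mathcal S_j$, Lemma 4(c) gives

$$E(Y\mid\mathcal H)=\sqrt n\int\varphi f\,d\mu\ge R_n/c,\qquad\operatorname{Var}(Y\mid\mathcal H)\le2\int f^2d\mu=o(R_n^2).$$

Chebyshev's inequality now gives (c), with a larger constant. ■

## REFERENCES

1. Andrews, D.W.K. Consistency in nonlinear econometric models: A generic uniform law of large numbers. *Econometrica* 55 (1987): 1465–1471.
2. Andrews, D.W.K. An empirical process central limit theorem for dependent non-identically distributed random variables. *Journal of Multivariate Analysis* 38 (1991): 187–203.
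3. Andrews, D.W.K. Generic uniform convergence. *Econometric Theory* 8 (1992): 241–257.
4. Andrews, D.W.K. Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* 62 (1994): 43–72.
5. Andrews, D.W.K. & D. Pollard. An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review* 62 (1994): 119–132.
6. Bahadur, R.R. A note on quantiles in large samples. *Annals of Mathematical Statistics* 37 (1966): 577–580.
7. Billingsley, P. *Convergence of Probability Measures.* Wiley: New York, 1968.
8. Chen, X., O. Linton & I. Van Keilegom. Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* 71 (2003): 1591–1608.
9. Davydov, Yu.A. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13 (1968): 691–696.
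10. Dehling, H., O. Durieu & M. Tusche. Approximating class approach for empirical processes of dependent sequences indexed by functions. *Bernoulli* 20 (2014): 1372–1403.
11. Doukhan, P., P. Massart & E. Rio. Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 31 (1995): 393–427.
12. Hagemann, A. Stochastic equicontinuity in nonlinear time series models. *Econometrics Journal* 17 (2014): 188–196.
13. Hansen, B.E. Stochastic equicontinuity for unbounded dependent heterogeneous arrays. *Econometric Theory* 12 (1996): 347–359.
14. Huber, P.J. The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* 1 (1967): 221–233.
15. Kashin, B.S. & A.A. Saakyan. *Orthogonal Series.* American Mathematical Society: Providence, 1989.
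16. Maurey, B. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11 (1974).
17. Newey, W.K. Uniform convergence in probability and stochastic equicontinuity. *Econometrica* 59 (1991): 1161–1167.
18. Nikishin, E.M. Resonance theorems and superlinear operators. *Russian Mathematical Surveys* 25, no. 6 (1970): 125–187.
19. Pakes, A. & D. Pollard. Simulation and the asymptotics of optimization estimators. *Econometrica* 57 (1989): 1027–1057.
20. Phandoidaen, N. & S. Richter. Empirical process theory for nonsmooth functions under functional dependence. arXiv:2108.08512, 2021.
21. Pisier, G. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society* 49 (2012): 237–323.
22. Pötscher, B.M. & I.R. Prucha. A uniform law of large numbers for dependent and heterogeneous data processes. *Econometrica* 57 (1989): 675–683.
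23. Rio, E. The functional law of the iterated logarithm for stationary strongly mixing sequences. *Annals of Probability* 23 (1995): 1188–1203.
24. Weiss, A.A. Estimating nonlinear dynamic models using least absolute error estimation. *Econometric Theory* 7 (1991): 46–68.
25. Wendler, M. Bahadur representation for U-quantiles of dependent data. *Journal of Multivariate Analysis* 102 (2011): 1064–1079.
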